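# Identifying Latent Causal Processes with Low-Rank Transitions: A Sharp Cube-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The identifiability theorem behind LEAP recovers a latent vector autoregression from its nonlinear mixtures when the noise is generalized Laplacian and one transition matrix has full rank. We ask how much rank is needed if the noise is known only to be non-Gaussian. For $r\ge2$, almost every transition of rank $r$ identifies $n$ latent processes under all such noise when $n<\binom{r+3}{3}$, and no transition of rank $r$ does so for larger $n$. The required rank is therefore asymptotic to $(6n)^{1/3}$: rank 2 suffices for 9 processes, and rank 17 for 1000. The worst noise has a quartic log-density. The threshold follows from necessary and sufficient conditions that cover all positive continuous noise densities and all transitions without parallel rows, under both the nonparametric and the linear transition prior. Identifiability is understood among twice continuously differentiable changes of latent coordinates.

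## 1 Introduction and Related Work

Independent latent variables cannot be recovered from a general nonlinear mixture (Hyvärinen & Pajunen, 1999), but temporal dependence can make recovery possible (Hyvärinen & Morioka, 2017; Klindt et al., 2020). Yao et al. (2022a) extended this principle to causally related processes. Their parametric model is

$$
x_t=g(z_t),\qquad z_t=\sum_{\tau=1}^L B_\tau z_{t-\tau}+\epsilon_t,\qquad z_t\in\mathbb R^n, \tag{1}
$$

with $g$ injective and the noise terms independent. They assume generalized Laplacian noise and a nonsingular $B_\tau$. To justify the rank assumption, they argue that a singular transition allows only a projection of $z_t$ to be recovered, and they report partial recovery in an experiment with $n=8$ and rank 4.

Later work relaxed the noise assumption. Yao et al. (2022b) require $2n$ derivatives of the transition log-density to be linearly independent functions of the past, following Hyvärinen et al. (2019). Conditions of this size remain in use (e.g., Yamada et al., 2026). Saengkyongam et al. (2024) obtain affine identifiability for a broad class of noise when a linear input has full row rank. These conditions are sufficient only, and do not determine the rank that is needed.

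In this paper we determine it. With rank $r$, the past reaches the present through $r$ numbers, but the likelihood also sees their products. Gaussian noise exposes only the linear monomials. Since a cubic log-density is not integrable, the least informative non-Gaussian polynomial log-density is quartic, and it exposes the $\binom{r+3}{3}-1$ monomials of degrees one to three. We show that each of these monomials identifies exactly one process.

The difficulty is at the top of this range. The usual pointwise argument needs $2n$ independent functions of the past, and here there may be only $n$. We instead construct special slices on which the true and learned coordinates must agree to first order. Translating these slices determines the learned coordinates up to a map of finite order, which we show is the identity.

The closest work is Yao et al. (2022b). Under quartic noise, the condition of their Theorem 1 needs a rank of order at least $\sqrt n$, whereas we reach the optimal order $n^{1/3}$ with the exact threshold. Our converse also shows that their Corollary 2 fails as stated for the exponent 4 (Section 3).

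## 2 Identifiability Theory

### 2.1 Identifiability Property

Let $n\ge2$. Write $A=[B_1\ \cdots\ B_L]$, with rows $a_1,\dots,a_n$, and call $\operatorname{rank}A$ the *rank* of the transition. The noise terms are independent across components and time, and independent of the initial history, which has a positive density. Each $\epsilon_{it}$ has a positive continuous density $p_i=e^{q_i}$. Given the history $s\in\mathbb R^{nL}$, the law $P_s$ of $z_t$ has log-density

$$
\ell_s(z)=\sum_i q_i(z_i-a_i\cdot s).
$$

A learned mixing $\hat g$ gives coordinates $y=h(z)$, where $h=\hat g^{-1}\circ g$. Throughout, $h$ is a $C^2$ diffeomorphism of $\mathbb R^n$. We treat both transition priors of LEAP, in a single regime.

**Definition 1 (Solutions and Identifiability).** The map $h$ is a *nonparametric solution* if $h_*P_s$ is a product measure for every $s$. It is a *parametric solution* if there are a product measure $\hat P$ and a matrix $\hat A$ such that $h_*P_s$ is the translate of $\hat P$ by $\hat A h(s)$ for every $s$, where $h$ acts on each lag. The model is *identifiable* under a prior if every solution is *componentwise*, that is, $h_i(z)=\varphi_i(z_{\pi(i)})$ for a permutation $\pi$.

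An observationally equivalent learned model gives these properties for almost every $s$, and hence for every $s$ by weak continuity. Conversely, each solution gives an equivalent model with mixing $g\circ h^{-1}$.

**Table 1.** Rank needed for $n$ latent processes.

| Theory | Noise | Rank | Sharp |
|---|---|---|---|
| Yao et al. (2022a), Theorem 2 | generalized Laplacian | $n$ | no |
| Yao et al. (2022b), Theorem 1 | smooth, with a variability condition | $\gtrsim\sqrt{2n}$ for quartic noise | no |
| Theorem 3 below | any, with at most one Gaussian term | $\sim(6n)^{1/3}$ | yes |

### 2.2 Our Proposed Conditions

Let $\mathcal P$ be the set of $i$ for which $q_i$ is a polynomial. Its degree $d_i$ is even, and $d_i=2$ means Gaussian noise. For a set $S$ of indices, put

$$
H_k(S)=\dim\operatorname{span}\{a_i^{\otimes k}:i\in S\}.
$$

This is the rank of the matrix $((a_i\cdot a_j)^k)_{i,j\in S}$.

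**Theorem 1 (Nonparametric Prior).** *Suppose the rows of $A$ are pairwise linearly independent. Model (1) is identifiable under the nonparametric prior if and only if both conditions below hold.*

1. *(Non-Gaussianity) At most one noise component is Gaussian.*
2. *(Sufficient Tensor Rank) For every $S\subseteq\mathcal P$,*
$$
\sum_{k\ge1}H_k(\{i\in S:d_i>k\})\ \ge\ |S|. \tag{2}
$$

For $z\in\mathbb R^{\mathcal P}$, padded with zeros where needed, define the polynomial maps

$$
T(z)=\Big(\sum_{i\in\mathcal P}q_i^{(k)}(z_i)\,a_i^{\otimes k}\Big)_{k\ge1},\qquad T^+(z)=\big(T(z),B_1z,\dots,B_Lz\big).
$$

Condition (2) is equivalent to the Jacobian $DT$ having full column rank at some point (Lemma 1). Such rank conditions are vacuous when $\mathcal P$ is empty.

**Theorem 2 (Parametric Prior).** *Suppose the rows of $A$ are pairwise linearly independent. Model (1) is identifiable under the parametric prior if and only if at most one noise component is Gaussian and $DT^+$ has full column rank at some point. In that case every solution is affine, so the $B_\tau$ are determined up to permuting and rescaling the processes.*

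Call $A$ *universal* if (1) is identifiable under the nonparametric prior for every choice of non-Gaussian noise densities. By *quartic noise* we mean $p_i(x)\propto e^{-x^4}$ for all $i$.

**Theorem 3 (Rank Threshold).** *Let $2\le r\le n$ and $n^*(r)=\binom{r+3}{3}-1$. Write matrices of rank $r$ as $A=UC$, with $U\in\mathbb R^{n\times r}$ and $C\in\mathbb R^{r\times nL}$.*

*(a) A matrix is universal if and only if its rows are pairwise linearly independent and*
$$
H_1(S)+H_2(S)+H_3(S)\ge|S|\quad\text{for all }S\subseteq\{1,\dots,n\}.
$$

*(b) If $n\le n^*(r)$, then for almost every $U$ and every $C$ of rank $r$, the model is identifiable under both priors for all noise with at most one Gaussian component. If $n>n^*(r)$, no matrix of rank $r$ is universal.*

*(c) Take quartic noise and the parametric prior. If $n\le n^*(r)+Lr$, almost every $(U,C)$ gives an identifiable model. For larger $n$, no matrix of rank $r$ with nonzero rows does, even when $A$ and the noise law are known.*

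By (a), a matrix of rank at most one is never universal. The smallest rank of a universal matrix is thus the least $r\ge2$ with $\binom{r+3}{3}>n$. The proofs are in Appendix A.

## 3 Examples

**Size of the threshold.** Ranks $2,3,4,10,17$ identify up to $9,19,34,285,1139$ processes. The position of the rows also matters. Nineteen generic rows in a three-dimensional space are universal. Sixteen rows on a quadratic cone are not, because there $H_1+H_2+H_3\le3+5+7$.

**The low-rank experiment of LEAP.** For generalized Laplacian noise with exponent below 2, the set $\mathcal P$ is empty. By Theorem 1, a generic transition of rank 4 with $n=8$ is fully identifiable among $C^2$ solutions. For this noise, a generic transition of rank 2 suffices for every $n$. The projection exhibited by Yao et al. (2022a) is itself an autoregression, but it is not invertible and so is not a competing solution.

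**An explicit non-identifiable model.** Take $n=4$, $L=1$, all entries of $B_1$ equal to $1/8$, and quartic noise. The vector field

$$
Y_i(z)=(-1)^i\exp\Big(\sum_jz_j^4\Big)\prod_{\substack{j<l\\ j,l\ne i}}(z_l-z_j)
$$

conserves $\sum z_j$, $\sum z_j^2$ and $\sum z_j^3$. Its flow exists for all times and preserves the noise law. It therefore preserves every $P_s$, as well as $B_1z$. Applying this nonlinear flow to each $z_t$ gives a process with the same transition law.

Corollary 2 of Yao et al. (2022b) asserts identifiability for densities proportional to $e^{-\lambda|x|^\beta}$, with $\beta>2$ and $\beta\ne3$, whenever every process has a parent. This example contradicts it at $\beta=4$. Theorem 3 gives counterexamples of every rank.

## 4 Conclusion and Future Work

A rank of about $(6n)^{1/3}$ is necessary, and generically sufficient, for identifying a latent autoregression under all non-Gaussian noise. The proof of Theorem 1 uses only that the conditional means fill the column space of $A$. It therefore also covers transitions $z_t=UF(s)+\epsilon_t$ with $F$ continuous and onto $\mathbb R^r$.

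Our results concern population distributions and $C^2$ solutions, so they give no sample-size bounds and do not cover piecewise linear indeterminacies. Two questions remain open. We do not classify, noise by noise, the transitions with parallel rows. Under the parametric prior, the generic threshold for the worst noise is located only between $n^*(r)$ and $n^*(r)+Lr$.

## A Identifiability Theory

### A.1 Notation and Cited Results

We write $\psi=h^{-1}$, and $\partial_j$ for differentiation in $y_j$. A function is *additive* if it is a sum of functions of one coordinate each. A *test function* is smooth and compactly supported. Besides the theorems of Sard and Bézout, we use three published results.

- **Rado (1942).** Subsets $X_1,\dots,X_m$ of a finite-dimensional vector space have linearly independent representatives if and only if $\dim\operatorname{span}\bigcup_{i\in S}X_i\ge|S|$ for all $S$.
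- **Cramér (1936).** If a sum of independent real random variables is Gaussian, each summand is Gaussian or constant.
- **Kivioja & Le Donne (2017, Theorem 1.2), abelian case.** Equip two finite-dimensional real vector spaces with translation-invariant metrics inducing their usual topologies. Then every isometric bijection between them is affine.

### A.2 Preliminaries

In this subsection the rows of $A$ are pairwise linearly independent.

**Lemma 1.** *Condition (2) holds if and only if $DT$ has full column rank somewhere.*

*Proof.* Column $i$ of $DT$ is $(q_i^{(k+1)}(z_i)a_i^{\otimes k})_{k\ge1}$ and depends only on $z_i$. The polynomials $q_i^{(k+1)}$, $1\le k<d_i$, are nonzero and have distinct degrees. As $z_i$ varies, the column therefore spans $\bigoplus_{1\le k<d_i}\mathbb R a_i^{\otimes k}$. The sum of these spaces over $i\in S$ has the dimension on the left of (2). Apply Rado's theorem. ∎

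**Doubly additive functions.** Fix a solution $h$. The log-density $\ell_s\circ\psi+\log|\det D\psi|$ of $h_*P_s$ is continuous and additive in $y$. For a test function $\theta$ with $\int\theta=0$, put

$$
f_\theta(z)=\int\ell_s(z)\theta(s)\,ds.
$$

This function is smooth in $z$, because each $a_i\ne0$. It is additive in $z$. It is also additive in $y$, because the Jacobian term cancels.

Let $\mathcal F$ be the span of the constants and the $f_\theta$. Under the parametric prior, include the coordinates of all $B_\tau z$, as Lemma 2 permits. Each $f\in\mathcal F$ has two decompositions

$$
f=\sum_if_i(z_i)=\sum_j\hat f_j(y_j),
$$

with $f_i$ smooth and $\hat f_j$ of class $C^2$. The space $\mathcal F$ is invariant under the translations $z\mapsto z+As$.

**Lemma 2.** *For a parametric solution, each $B_\tau z$ is an affine function of $y$.*

*Proof.* On the range of $A$, let the distance between $m$ and $m'$ be the total variation distance between the laws of $m+\epsilon_t$ and $m'+\epsilon_t$. This is a translation-invariant metric. It induces the usual topology, since translation is continuous in $L^1$ and the distance tends to its maximum as $|m-m'|\to\infty$. Metrize the range of $\hat A$ in the same way using $\hat P$.

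As $h_*$ preserves total variation, $As\mapsto\hat Ah(s)$ is a well-defined isometric bijection. It is affine by the theorem of Kivioja and Le Donne. Hence $As$ is affine in $h(s)$. Now vary one lag. ∎

**Lemma 3.** *Let $\mathcal V_i$ be the translation-invariant space of functions $v$ with $v(z_i)\in\mathcal F$. If $i\notin\mathcal P$, one of the following holds.*

*(R) Some $v\in\mathcal V_i$ has $v'(0)=0\ne v''(0)$.*

*(E) We have $q_i(x)=\rho_i(x)+\beta_ie^{\kappa_ix}$, with $\rho_i$ a polynomial and $\beta_i\kappa_i\ne0$, and $e^{\kappa_ix}\in\mathcal V_i$.*

*Proof.* For each $l\ne i$, choose $\xi_l$ with $a_l\cdot\xi_l=0$ and $a_i\cdot\xi_l=1$. Take $\theta=\prod_{l\ne i}\partial_{\xi_l}\theta_0$ for a test function $\theta_0$. Integration by parts removes every summand of $\ell_s$ except the $i$th. Thus $\mathcal V_i$ contains $q_i^{(n-1)}*\eta$ for every test function $\eta$ on $\mathbb R$, where the derivative is distributional. These functions are not all constant, since $q_i$ is not a polynomial.

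If (R) fails, there is $\kappa$ with $v''(0)=\kappa v'(0)$ on $\mathcal V_i$. By translation invariance, $v''=\kappa v'$ for all $v\in\mathcal V_i$. Hence $q_i^{(n+1)}=\kappa q_i^{(n)}$, which forces $\kappa\ne0$ and gives (E). ∎

Let $\mathcal R$ consist of the indices outside $\mathcal P$ that satisfy (R), and let $\mathcal E$ contain the other indices outside $\mathcal P$. Put $\rho_i=q_i$ for $i\in\mathcal P$.

Let $R$ be a homogeneous polynomial of degree $k\ge1$ on $\mathbb R^{nL}$. Take $\theta=R(\partial)\theta_1$, where $\theta_1$ is a test function with integral one and vanishing moments of orders $1,\dots,\max_i\deg\rho_i$. Subtracting multiples of $e^{\kappa_iz_i}$ from $f_\theta$ gives $f^R\in\mathcal F$, linear in $R$, with

$$
f_i^R=R(a_i)\rho_i^{(k)}\qquad(i\in\mathcal P\cup\mathcal E). \tag{3}
$$

For $i\in\mathcal E$ and $c_i\in\mathbb R$, adding a multiple of $e^{\kappa_iz_i}$ changes this summand to

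$$
R(a_i)\Big[\rho_i^{(k)}(x)-\kappa_i^{-1}\rho_i^{(k+1)}(c_i)e^{\kappa_i(x-c_i)}\Big]. \tag{4}
$$

At $c_i$ the bracket has derivative zero and second derivative $\rho_i^{(k+2)}(c_i)-\kappa_i\rho_i^{(k+1)}(c_i)$. If $\deg\rho_i>k$, we can and do choose $c_i$ so that the latter is nonzero.

**Aligned slices.** Put $\Lambda(I,c)=\{z:z_i=c_i\text{ for }i\in I\}$. Call this slice *aligned* if, after relabeling the coordinates of $y$, its image is a slice $\{y_i=b_i,\ i\in I\}$ and

$$
dz_i=\lambda_i\,dy_i\qquad(i\in I)
$$

at each of its points, with nonzero constants $\lambda_i$. This is an identity of differentials on $\mathbb R^n$, including directions transverse to the slice. The slice with $I=\emptyset$ is aligned.

**Lemma 4.** *Let $\Lambda=\Lambda(I,c)$ be aligned, let $G$ be disjoint from $I$, and put $\Lambda'=\Lambda(I\cup G,c)$. Let $\mathcal N\subseteq\mathcal F$ be a subspace whose members have $f_i$ constant for $i\notin I\cup G$ and $f_i'(c_i)=0$ for $i\in G$. Suppose the functionals $\nu_i(f)=f_i''(c_i)$, $i\in G$, are nonzero on $\mathcal N$.*

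*(i) After relabeling, $h(\Lambda')=\{y_i=b_i,\ i\in I\cup G\}$. On this set the rows $G$ of $D\psi$ vanish outside the block $M=(\partial_j\psi_i)_{i,j\in G}$, and $\det M$ is constant.*

*(ii) If the $\nu_i$ are pairwise non-proportional, then $\Lambda'$ is aligned.*

*Proof.* Choose $f\in\mathcal N$ with all $\nu_i(f)\ne0$. Each $c_i$, $i\in G$, is an isolated critical point of $f_i$. So $\Lambda'$ is a connected component of the critical set of $f|_\Lambda$.

In the $y$ coordinates this critical set is a product of closed subsets of $\mathbb R$, so its components are products of closed intervals. Since $h(\Lambda')$ is a manifold without boundary, each of its intervals is a point or all of $\mathbb R$. Counting dimensions gives the stated form of $h(\Lambda')$. It follows that $\partial_l\psi_i=0$ there for $i\in G$ and $l\notin I\cup G$, and that $M$ is invertible.

For any $f\in\mathcal N$, $j\in G$ and any $l$, the chain rule gives

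$$
\delta_{jl}\hat f_j''=\sum_i\big(f_i''\,\partial_j\psi_i\,\partial_l\psi_i+f_i'\,\partial_j\partial_l\psi_i\big).
$$

Evaluate this on $h(\Lambda')$. For $i\in I$ we have $\partial_j\psi_i=0$. Also $\partial_l\psi_i$ is constant on $h(\Lambda)$, to which $\partial_j$ is tangent, so $\partial_j\partial_l\psi_i=0$. Only the terms with $i\in G$ remain:

$$
\delta_{jl}\hat\nu_j(f)=\sum_{i\in G}\nu_i(f)\,\partial_j\psi_i\,\partial_l\psi_i,\qquad \hat\nu_j(f):=\hat f_j''(b_j).
$$

For $l\in I$, invertibility of $M$ gives $\partial_l\psi_i=0$ for all $i\in G$. For $l\in G$ we obtain

$$
M^\top\operatorname{diag}(\nu(f))\,M=\operatorname{diag}(\hat\nu(f)). \tag{5}
$$

Taking determinants proves (i).

By (5), $M_{ij}\nu_i=(M^{-\top})_{ij}\hat\nu_j$ as functionals on $\mathcal N$. Thus $M_{ij}\ne0$ implies that $\nu_i$ is a multiple of $\hat\nu_j$. In case (ii), each column of $M$ therefore has exactly one nonzero entry. Its position is constant by connectedness, and its value is constant by (5). ∎

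**Lemma 5.** *Let $\gamma_1,\dots,\gamma_m:\mathbb R\to[0,\infty)^m$ be $C^1$ curves such that $y\mapsto\sum_j\gamma_j(y_j)$ is a diffeomorphism onto $(0,\infty)^m$. Then the curves lie in distinct coordinate axes.*

*Proof.* No $\gamma_j$ vanishes, since at a zero all its coordinates would be minimal and $\gamma_j'$ would vanish. But the sum approaches $0$, so $\gamma_j$ tends to $0$ along a sequence that leaves every compact set. Consequently $\sum_{l\ne j}\gamma_l(y_l)$ is a limit of images of points tending to infinity, and cannot lie in $(0,\infty)^m$.

Hence, for each $y$ and $j$, the matrix with columns $\gamma_l(y_l)$ has a row whose only nonzero entry is in column $j$. These $m$ rows are distinct, so the matrix is a scaled permutation matrix. The permutation is constant by continuity. ∎

### A.3 Proof of Sufficiency in Theorems 1 and 2

Let $o$ be the Gaussian index, if there is one, and let $N$ be the set of non-Gaussian indices. If there is no Gaussian index, omit everything involving $o$. Steps 1 and 2 construct an aligned slice $\Lambda(N,c)$. Steps 3–5 deduce that $h$ is componentwise.

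**Step 1: Fixing coordinates in order of degree.** Start with $I=\emptyset$. Add each $i\in\mathcal R$ in turn by Lemma 4(ii), with $G=\{i\}$, $c_i=0$ and $\mathcal N$ spanned by the function in (R).

Next let $k$ decrease through the even integers to 2, starting above all the degrees, and add

$$
G_k=\{i\in\mathcal P\cup\mathcal E:\ \deg\rho_i\in\{k+1,k+2\}\}.
$$

For $i\in G_k\cap\mathcal P$ the degree is $k+2$. We let $c_i$ be the root of $\rho_i^{(k+1)}$, which has degree one. For $i\in G_k\cap\mathcal E$ we use (4). Let $\mathcal N$ consist of the resulting modifications of $f^R$, with $R$ ranging over all homogeneous polynomials of degree $k$.

Indices outside $I\cup G_k$ have $\deg\rho_i\le k$, so their summands are constant. For $i\in G_k$, the functional $\nu_i$ is a nonzero multiple of $R\mapsto R(a_i)$. These functionals are pairwise non-proportional because the $a_i$ are. So Lemma 4(ii) applies.

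We reach an aligned slice $\Lambda=\Lambda(I,c)$ whose free indices form the set $J=\mathcal E_0\cup\{o\}$, where $\mathcal E_0=\{i\in\mathcal E:\deg\rho_i\le2\}$.

**Step 2: Fixing the remaining exponential coordinates.** For $i\in\mathcal E_0$, write

$$
u_i:=e^{\kappa_iz_i}=\sum_ju_{ij}(y_j).
$$

Since $\inf u_i=0$, we can normalize so that $\inf u_{ij}=0$ for every $j$. The infimum of $u_i$ on $\Lambda$ is also zero. For $j\in I$ this forces $u_{ij}(b_j)=0$, and hence $u_{ij}'(b_j)=0$. At points of $\Lambda$, therefore,

$$
u_i=\sum_{j\in J}u_{ij}(y_j),\qquad du_i=\sum_{j\in J}u_{ij}'(y_j)\,dy_j. \tag{6}
$$

*Claim. If $o$ exists, there is $j\in J$ with $u_{ij}\equiv0$ for all $i\in\mathcal E_0$.*

Let $G=\{i\in\mathcal E_0:\deg\rho_i=2\}$ and $J'=J\setminus G$. Choose a linear form $R$ with $R(a_o)=0$ and $R(a_i)\ne0$ for $i\in G$. Apply Lemma 4(i) to the span of $f^R$, modified by (4) at the indices in $G$.

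On the resulting slice $\Lambda'$, the map $\psi$ restricts to a diffeomorphism of $\mathbb R^{J'}$ whose Jacobian determinant is a constant multiple of $\det D\psi$. Restricting the product density of $h_*P_0$ to $h(\Lambda')$ now shows the following. If the $z_i$, $i\in J'$, are independent with densities $p_i$, then the $y_j$, $j\in J'$, are independent with positive densities. We use this probability law for the rest of the claim.

Equation (3), for a linear form with $R(a_o)\ne0$, gives $z_o=\sum_{j\in J'}w_j(y_j)$ on $\Lambda'$. Choose $j$ with $w_j$ nonconstant. For $i\in G$, the function $u_i$ is constant on $\Lambda'$, so $u_{ij}\equiv0$.

For $i\in J'\setminus\{o\}$, reweight the law by $\exp(\alpha z_o-\sigma u_i)$, where $\alpha\in\mathbb R$ and $\sigma\ge0$. The $y_l$ remain independent, $z_o$ remains Gaussian, and the law of $u_i$ does not depend on $\alpha$. By Cramér's theorem,

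$$
K(\alpha,\sigma)=\log\mathbb E\exp(\alpha w_j-\sigma u_{ij})
$$

is a polynomial of degree at most two in $\alpha$ for each $\sigma$. For $\sigma>0$ the same is true of $-\partial K/\partial\sigma$, which is the reweighted mean of $u_{ij}$. This mean lies between zero and the reweighted mean of $u_i$, a finite bound independent of $\alpha$. A bounded polynomial is constant, so

$$
K(\alpha,\sigma)=K(\alpha,0)+K(0,\sigma).
$$

Thus $w_j(y_j)$ and $u_{ij}(y_j)$ are independent. If both functions were nonconstant, each of the two laws would have a nonzero absolutely continuous part, and so would their product. But the joint law is carried by a $C^1$ curve, which is a null set in the plane. Hence $u_{ij}\equiv0$, and the claim follows.

Relabel this $j$ as $o$. By (6), on $\Lambda$ the vector $(u_i)_{i\in\mathcal E_0}$ depends only on $(y_j)_{j\in\mathcal E_0}$, through a local diffeomorphism onto the open orthant. This map is injective. Indeed, each level set of $(u_i)$ in $\Lambda$ is a line, hence connected, while in the $y$ coordinates it is $\mathbb R$ times a discrete fiber. If there is no Gaussian index, the map is a diffeomorphism directly.

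After relabeling, Lemma 5 and (6) give $u_i=u_{ii}(y_i)$ and $du_i=u_{ii}'(y_i)\,dy_i$ at points of $\Lambda$. Fixing any values $c_i$, $i\in\mathcal E_0$, yields an aligned slice $\Lambda(N,c)$.

**Step 3: Translating the slice.** Put $c_o=0$. Since $\mathcal F$ is invariant under translation by $As$, Steps 1 and 2 also show that $\Lambda(N,c+As)$ is aligned for every $s$. On this slice, row $i\in N$ of $D\psi$ has a single nonzero entry $\lambda_i(s)$. Its position is independent of $s$ by continuity, and we take it to be $i$. Therefore

$$
\nabla_s\,h_i(c+As)=\lambda_i(s)^{-1}a_i.
$$

It follows that $h_i(c+As)=\varphi_i(c_i+a_i\cdot s)$ for a $C^2$ function $\varphi_i$ on $\mathbb R$, with $\varphi_i'(c_i+a_i\cdot s)=1/\lambda_i(s)\ne0$. Put $\Phi=(\varphi_i)_{i\in N}$.

Let $\mathcal F_o$ be the space of $f\in\mathcal F$ with $f_o$ constant. For such $f$, compare the two expressions for $df$ on these slices. As $y_o$ and $c_i+a_i\cdot s$ each take all real values, we get

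$$
\hat f_o'\equiv0,\qquad f_i'=(\hat f_i\circ\varphi_i)'\quad(i\in N).
$$

Define $\chi(y_o,\zeta)=\psi_N(y_o,\Phi(\zeta))$ for $\zeta\in\mathbb R^N$. Then $\chi(y_o,c_N)=c_N$ and $D_\zeta\chi(y_o,c_N)$ is the identity. The displayed identities show that $f(\chi(y_o,\zeta))-f(\zeta)$ is constant, and it vanishes at $\zeta=c_N$. Hence

$$
f(\chi(y_o,\zeta))=f(\zeta)\qquad\text{for all }f\in\mathcal F_o. \tag{7}
$$

**Step 4: The remaining map is the identity.** For $i\notin\mathcal P$, apply (7) to all translates of a nonconstant $v\in\mathcal V_i$. This shows that $\chi_i-\zeta_i$ is a period of $v$. The periods form a discrete set, so $\chi_i=\zeta_i$ by continuity.

Let $Q=\mathcal P\setminus\{o\}$, and suppose it is nonempty. Use $T$ under the nonparametric prior and $T^+$ under the parametric prior. The Jacobian has full column rank somewhere, by hypothesis and Lemma 1, and its column $o$ is a constant vector. Project the target along that vector. The result is a polynomial map of $\zeta_Q$ alone, whose Jacobian has full column rank somewhere. Select $|Q|$ of its components to form $\tilde T:\mathbb R^Q\to\mathbb R^Q$ with $\det D\tilde T\not\equiv0$.

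By (3) and the definition of $\mathcal F$, each component of $\tilde T$ is the sum of the $Q$-summands of a member of $\mathcal F_o$. Since $\chi$ fixes the coordinates outside $Q$, equation (7) gives

$$
\tilde T(\chi_Q(y_o,\zeta))=\tilde T(\zeta_Q).
$$

The map $\tilde T$ is a local diffeomorphism off a null set. By Sard's theorem, almost every $\zeta_Q$ thus lies over a regular value. By Bézout's theorem, the fibers over regular values have at most $m$ points, for a fixed $m$. For such $\zeta_Q$, the continuous function $\chi_Q$ of the other variables takes finitely many values and so is constant. By density,

$$
\chi(y_o,\zeta)=(\omega(\zeta_Q),\zeta_{N\setminus Q})
$$

everywhere, for a $C^2$ map $\omega$.

The map $\omega$ is injective. This is immediate if there is no Gaussian index. Otherwise $\psi$ maps the line $\{y_N=\Phi(\zeta)\}$ into the line $\{z_N=\chi(y_o,\zeta)\}$. The image is both open and closed in that line, so it is the whole line. Injectivity now follows from that of $\psi$ and $\Phi$.

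Hence $\omega$ permutes each regular fiber, and its $m!$-fold iterate is the identity. The set of fixed points of $\omega$ at which $D\omega$ is the identity is closed and contains $c_Q$. It is also open. To see this, put

$$
\bar\omega=\frac1{m!}\sum_{j=0}^{m!-1}\omega^{\circ j}.
$$

Then $\bar\omega\circ\omega=\bar\omega$, and $\bar\omega$ is injective near any point of the set, so $\omega$ is the identity near that point. By connectedness, $\omega$ is the identity on $\mathbb R^Q$.

Whether or not $Q$ is empty, we now have $\chi(y_o,\zeta)=\zeta$. The argument with lines then gives $h_N(z)=\Phi(z_N)$ for all $z$.

**Step 5: The Gaussian coordinate and affinity.** The derivative $\partial h_o/\partial z_o$ never vanishes, so it has constant sign. Under $P_0$, the variable $y_o$ is independent of $y_N$, and hence of $z_N$. For almost every $z_N$, the monotone map $z_o\mapsto h_o(z_o,z_N)$ thus carries $p_o$ to one fixed law with positive density. There is only one such map with a given direction of monotonicity. So $h_o$ depends only on $z_o$, and $h$ is componentwise.

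For a parametric solution, write $h_i=\varphi_i(z_i)$ for all $i$. For each real $b$ there is $\delta(b)$ such that $\varphi_i(\epsilon_{it}+b)$ and $\varphi_i(\epsilon_{it})+\delta(b)$ have the same law. The same uniqueness gives $\varphi_i(x+b)=\varphi_i(x)+\delta(b)$, so $\varphi_i$ is affine. ∎

### A.4 Proof of Necessity in Theorems 1 and 2

This argument needs only that the rows are nonzero.

If two noise components are Gaussian, standardize the corresponding coordinates and rotate them by $45^\circ$. This is a linear solution under both priors, and it is not componentwise.

Suppose now that at most one component is Gaussian and that $DT$, respectively $DT^+$, nowhere has full column rank. Choose a minimal set $S\subseteq\mathcal P$ whose columns are everywhere dependent. No column is zero, so $|S|\ge2$. Let $T_S$ be the part of the map contributed by $z_S$. Its generic rank is $|S|-1$. Choose scalar components $F_1,\dots,F_{|S|-1}$ whose gradients are independent somewhere, and define vector fields on $\mathbb R^S$ by

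$$
X\cdot v=\det(\nabla F_1,\dots,\nabla F_{|S|-1},v),\qquad Y=\frac{X}{\prod_{i\in S}p_i(z_i)}.
$$

The field $X$ is not identically zero, and it is divergence-free by the symmetry of second derivatives. It annihilates every component of $T_S$, because all minors of order $|S|$ vanish. So the analytic field $Y$ is tangent to the fibers of $T_S$.

These fibers are compact. The trace of the block $k=2$ is $\sum_{i\in S}|a_i|^2q_i''(z_i)$. Each $q_i''$ is bounded above and, if $d_i\ge4$, tends to $-\infty$ at infinity. This bounds the non-Gaussian coordinates on a fiber. The block $k=1$ then bounds the Gaussian coordinate.

The flow of $Y$ therefore exists for all times. Extend it by the identity on the other coordinates. It preserves $P_0$, since $X$ is divergence-free. It also preserves $\ell_s-\ell_0$, because Taylor's formula expresses the $S$-part of this function linearly in $T_S$. Hence it preserves every $P_s$. In the case of $T^+$ it also preserves each $B_\tau z$, so it is a parametric solution with $\hat A=A$ and the original noise law.

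For small positive times the flow is not the identity, and its Jacobian at the origin is close to the identity. If it were componentwise, it would consist of increasing maps, each preserving its own $p_i$. Every such map is the identity, a contradiction. ∎

### A.5 Proof of Theorem 3

**(a)** Suppose the rows are pairwise independent. Non-Gaussian polynomial log-densities have $d_i\ge4$. The left side of (2) is then at least $H_1(S)+H_2(S)+H_3(S)$, with equality for quartic noise. Theorem 1 gives the criterion.

Otherwise, relabel so that $a_2=\lambda a_1$. Consider the diffeomorphism

$$
\Gamma(x_1,x_2)=\big(\log(e^{x_1}+e^{x_2}),\ x_1-x_2\big),
$$

which satisfies $\Gamma(x_1+b,x_2+b)=\Gamma(x_1,x_2)+(b,0)$. Let $e^{\xi_1},e^{\xi_2}$ be independent standard exponential variables. Their sum and ratio are independent, so $\Gamma(\xi)$ has independent coordinates. Neither $\xi$ nor $\Gamma(\xi)$ has a Gaussian coordinate.

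- If $\lambda\ne0$, give $(\epsilon_1,\epsilon_2/\lambda)$ the law of $\xi$, and replace $(z_1,z_2)$ by $\Gamma(z_1,z_2/\lambda)$.
- If $\lambda=0$, give $(\epsilon_1,\epsilon_2)$ the law of $\Gamma(\xi)$, and replace $(z_1,z_2)$ by $\Gamma^{-1}(z_1,z_2)$.

Both maps are nonparametric solutions that are not componentwise, so $A$ is not universal.

**(b)** Put $m_k=\binom{r+k-1}{k}$, so that $m_1+m_2+m_3=n^*(r)$. We always have $H_k(S)\le m_k$. If $n>n^*(r)$, the criterion in (a) fails for the full index set.

The numbers $H_k(S)$ depend only on $U$. The $k$th tensor powers span the space of symmetric tensors, so almost every $U$ satisfies $H_k(S)=\min(|S|,m_k)$ for all $S$ and $k\le3$. In particular, its rows are pairwise independent.

Let $n\le n^*(r)$ and allow at most one Gaussian component. For nonempty $S\subseteq\mathcal P$, the left side of (2) is at least

$$
\min(|S|,m_1)+\min(|S|-1,m_2)+\min(|S|-1,m_3).
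$$

If $|S|-1\le m_3$, the first and last terms sum to at least $|S|$. Otherwise the expression equals $n^*(r)\ge|S|$. Theorem 1 applies, and every parametric solution is a nonparametric one.

**(c)** Under quartic noise the nonconstant blocks of $T$ lie in a space of dimension $n^*(r)$. Write $C=[C_1\ \cdots\ C_L]$, so that $B_\tau z=UC_\tau z$. Then $\operatorname{rank}DT^+\le n^*(r)+Lr$. If $n$ exceeds this bound, Appendix A.4 gives a non-componentwise solution with the same transition matrices and noise.

Suppose instead that $n\le n^*(r)+Lr$. By (b) and Lemma 1, applied to $\min(n,n^*(r))$ columns, for almost every $U$ the matrix $DT$ has rank $\min(n,n^*(r))$ at some point. Its kernel there has dimension at most $Lr$ and is the same for every $C$ of rank $r$. For almost every $C$, the map $z\mapsto(C_\tau z)_{\tau\le L}$ is injective on this kernel. Since $U$ is injective, $DT^+$ has full column rank, and Theorem 2 applies. ∎

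### A.6 Comparisons with Existing Theories

**LEAP.** A nonsingular $B_\tau$ makes the rows of $A$ independent, and a generalized Laplacian log-density with exponent below 2 is not a polynomial. For $C^2$ solutions, Theorem 2 of Yao et al. (2022a) is therefore a special case of our Theorem 1, which also allows the learned transition to be nonparametric.

**TDRL.** For model (1), the condition in Theorem 1 of Yao et al. (2022b) requires the $2n$ functions $q_i'(z_i-a_i\cdot s)$ and $q_i''(z_i-a_i\cdot s)$ of $s$ to be independent modulo constants. Under quartic noise the second family consists of quadratics in $r$ variables, which forces $n<\binom{r+2}{2}$. For $n=1000$ this needs rank at least 44, while the true threshold is 17. The condition also fails at every rank if one noise component is Gaussian or log-gamma.

**Sources of the techniques.** The cross-derivative identity in Lemma 4 is the standard tool of Hyvärinen et al. (2019). Isolating one summand by directional differentiation, as in Lemma 3, comes from the proof of the Darmois–Skitovich theorem (Kagan et al., 1973). The special role of exponential polynomials among location families is classical (Ferguson, 1962). Lemma 2 adapts the isometry argument of Klindt et al. (2020) and Yao et al. (2022a), with the theorem of Kivioja and Le Donne in place of Mazur–Ulam. The averaging in Step 4 is due to Bochner (1945). The field in Appendix A.4 is of the type introduced by Nambu (1973), and Buchholz et al. (2022) use flows to build spurious ICA solutions. The map $\Gamma$ rests on the beta–gamma independence characterized by Lukacs (1955).
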